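\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EA}{\mathrm{EA}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\bit}{\mathsf{Bit}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Can Quantum Entanglement Multiply the Degrees of Freedom\\ of a Wireless Broadcast Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao and Jafar showed that non-signaling (NS) assistance can multiply the degrees of freedom (DoF) of a wireless broadcast channel (BC), and asked how much of the gain is available with quantum resources. We show that, in suitably constructed networks, almost all of it is. For every $\eps>0$ there is a $K$-user Gaussian MIMO BC whose sum-DoF is at most $\eps K$ with classical coding, at least $(1-\eps)K$ with entanglement, and at most $(1+\eps)K$ with arbitrary NS assistance. Its fading takes finitely many values, is i.i.d.\ in time, and is known only to the receivers. The multiplicative DoF gain from entanglement is also unbounded for single-antenna receivers, under a continuous fading law. Finally, there is a Gaussian fading dirty paper channel, with one transmit antenna and many receive antennas, whose DoF is at most $\eps$ classically and at least $1-\eps$ with entanglement, out of a maximum of $1$. All of these channels are linear, with fading laws that do not depend on the transmit power. The fading is structured and correlated across antennas, and the networks become very large as $\eps\to0$. The converses hold for all classical codes. They rest on an amplification theorem, which turns Kaced's small violation of a dual information inequality into an arbitrarily large gap.
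\end{abstract}

\section{Introduction}
A resource that is shared before communication begins, and that carries no information, can still change how much information a network carries. Yao and Jafar \cite{YJ} showed that the change can be of first order in a wireless network. Non-signaling (NS) boxes raise the sum-DoF of a $K$-user coordinated multipoint (CoMP) broadcast channel from $1$ to $K$. They also restore the full rate of a fading dirty paper channel whose classical DoF is zero. The boxes in those schemes cannot be realized in quantum mechanics, and \cite{YJ} closes by asking how much of the improvement survives if the shared resource must be entanglement.

\subsection{Entanglement-Assisted Capacity Improvements in Prior Works}
Neither entanglement nor NS assistance increases the capacity of a classical point to point channel \cite{BSST,Matthews}. Under NS assistance, the capacity is now also known for channels with non-causal state information \cite{YJvirtual} and for the discrete memoryless BC \cite{YJBC}.

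Much less is known about entanglement. It gives gains in certain interference and multiple access channels built from nonlocal games \cite{QuekShor,Leditzky}. With causal channel state information at the transmitters (CSIT), it helps point to point channels \cite{YJcausal}. It even gives unbounded gains for discrete multiple access channels whose interference is a nonlinear function of distributed states \cite{YJMAC}. For classical broadcast channels, \cite{YJMAC} records that no gain had been found as of June 2026.

A related line of work compares quantum and classical conditioning in entropy expressions \cite{BeigiGohari}. Fanizza \cite{Fanizza} and Sun \cite{Sun} recently showed that the Zhang--Yeung inequality can fail when it is conditioned on a quantum system. Fanizza also showed how such failures follow from Kaced's theorem that the dual of an information inequality need not be valid \cite{Kaced}. These are violations by a fixed margin, and they leave two questions open.
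\begin{enumerate}
\item[Q1.] Can entanglement increase the DoF of a linear Gaussian BC without CSIT by an \underline{arbitrarily large factor}?
\item[Q2.] Can entanglement achieve \underline{almost the whole NS-assisted DoF} of a BC, or of a fading dirty paper channel, whose classical DoF is negligible in comparison?
\end{enumerate}
We answer both in the affirmative. The main difficulty is the classical converse. A DoF statement fixes the channel and lets the power grow, so one fading realization acts on an unbounded number of signal digits. A classical code may treat these digits jointly and nonlinearly, and one-shot separations from communication complexity do not directly bound such codes.

\subsection{Entanglement Assistance in a Wireless Network}
Our networks are built from one component. A receiver with $n$ antennas sees
\begin{align}\label{eq:gadget}
aX+\Theta+BJ+\mbox{noise},\qquad a=(0,1,\ldots,n-1)^\top .
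\end{align}
The scalar input $X$ may depend on the interference $\Theta$, but not on the interference $BJ$. The random matrix $B$ has i.i.d.\ rows and is known to the receiver.

With entanglement, the DoF lost to $BJ$ is at most the entropy of one row of $B$ divided by $\log n$ (Lemma \ref{lem:scheme}). Classically, the loss is governed by a function that obeys the \emph{dual} of a non-Shannon information inequality (Lemma \ref{lem:rank}). Entropy violates that dual inequality slightly, and we show that the violation can be compounded without limit. This yields a matrix $B$ with negligible row entropy that, for classical coding, is almost as harmful as interference arriving along $a$ itself (Theorem \ref{thm:amplify}).

Three consequences follow. In a layered MIMO BC, entanglement achieves almost the NS-assisted sum-DoF, and classical coding achieves an arbitrarily small fraction of it (Theorem \ref{thm:mimo}). The gain remains unbounded when every receiver has one antenna (Theorem \ref{thm:miso}). For a fading dirty paper channel with a multi-antenna receiver, entanglement raises the DoF from nearly $0$ to nearly $1$ (Theorem \ref{thm:fdp}).

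These are existence results for structured fading laws. They do not cover the CoMP networks of \cite{YJ}, whose nonzero coefficients are independent. We also do not show that the gain grows linearly with $K$.

Several ingredients come from earlier work. The phase states in our scheme are of the kind used for hidden matching \cite{BJK,BRSW}. Their link to polymatroid duality, through a Fourier measurement, appears in \cite[Sec.~4]{Fanizza}. The initial violation is Kaced's \cite{Kaced}; see also \cite{Csirmaz}. Gaps in information inequalities were amplified for index coding by a different method, lexicographic products, in \cite{BKL}. Our converses also use the submodularity of the entropy of sums \cite{KV}, conditioning to remove correlations \cite{RT}, and, for Theorem \ref{thm:miso}, an Aligned Images argument \cite{AIS}.

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$ and $A^{[N]}=(A^{(1)},\ldots,A^{(N)})$. Logarithms are to base $2$, except that $H_Q$ and $I_Q$ denote entropy and mutual information to base $Q$. A \emph{list} is a finite multiset, and commas between lists denote concatenation. A matrix is identified with the list of its columns. For a list $L$ of vectors, $L^{\langle w\rangle}$ consists of $w$ copies of $v$ and $w$ copies of $-v$ for each $v$ in $L$. Coordinates of $\ZZ^n$ are indexed by $0,\ldots,n-1$.

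\section{Problem Formulation}
\subsection{Gaussian fading BC}
A transmitter (Tx) sends independent uniform messages $W_1,\ldots,W_K$ to $K$ receivers. In channel use $\tau\in[N]$, receiver $k$ (Rx-$k$) observes the real vector
\begin{align}
Y_k^{(\tau)}={\bf G}_k^{(\tau)}X^{(\tau)}+Z_k^{(\tau)} .
\end{align}
The noise entries are i.i.d.\ $\mathcal N(0,1)$, and $\frac1N\sum_\tau\E\|X^{(\tau)}\|^2\le P$. The matrix ${\bf G}_k^{(\tau)}$ is a function of a fading state. The states are i.i.d.\ in time and independent across users, with laws that do not depend on $P$. Each receiver knows its own state,\footnote{Knowing only ${\bf G}_k$ is equivalent, because the receiver can draw a state from its conditional law given ${\bf G}_k$.} and the Tx knows only the laws.

\subsection{Classical, entanglement-assisted and NS-assisted coding schemes}
A \emph{classical} scheme consists of a stochastic encoder and $K$ decoders. In an \emph{entanglement-assisted} (EA) scheme, the $K+1$ parties also share a finite-dimensional quantum state that is independent of the messages and the channel. The Tx obtains $X^{[N]}$ from a measurement that depends on the messages. Rx-$k$ obtains $\widehat W_k$ from a measurement that depends on its outputs and fading states. An \emph{NS-assisted} scheme replaces the state and the measurements by an arbitrary $(K+1)$-partite non-signaling box \cite{YJ}. Every EA scheme is therefore an NS-assisted scheme.

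Rates are achievable if every error probability vanishes as $N\to\infty$. The three sum-DoF values $d_\Sigma$, $d_\Sigma^{\EA}$ and $d_\Sigma^{\NS}$ are the sum-capacities divided by $\frac12\log P$, as $P\to\infty$. Our upper bounds hold for the limit superior, and our lower bounds for the limit inferior.

\subsection{Layered BC}
Throughout, $n=2^\kappa$ and $a=(0,1,\ldots,n-1)^\top$.

\begin{definition}[Pattern]
A pattern $F$ is a list of $t$ jointly distributed integer random variables with finite range. Their joint entropy is $H(F)$, and $F^{\otimes s}$ is the concatenation of $s$ independent copies of $F$. The signature matrix $B_F\in\ZZ^{n\times t}$ has i.i.d.\ rows distributed as $F$.
\end{definition}

Fix a pattern $F$ and positive integers $w,w',\Lambda,K_0$. The matrix $B_F^{\langle w\rangle}$ has $b=2wt$ columns. Let $\mathcal V$ be the finite set consisting of $-a$ and all possible values of these columns. Let $C$ be the fixed matrix whose $c=w'|\mathcal V|$ columns are $w'$ copies of each element of $\mathcal V$.

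\begin{definition}[Layered BC]\label{def:layered}
There are $K=\Lambda K_0$ users, indexed by $(\ell,k)\in[\Lambda]\times[K_0]$. The set $\mathcal A$ of transmit antennas is the disjoint union of
\[
\mathcal A_\ell=[K_0]\times\mathcal P_\ell^{\,c},\qquad\mbox{where }\ \mathcal P_\ell=\mathcal A_1\times\cdots\times\mathcal A_{\ell-1},\qquad \ell\in[\Lambda].
\]
For $\alpha\in\mathcal P_\ell$ put $X[\alpha]=\sum_{j<\ell}X_{\alpha_j}$, and apply this entrywise to tuples. The set $\mathcal P_1$ contains only the empty tuple, for which $X[\alpha]=0$.

In the \emph{layered MIMO BC}, the state of user $(\ell,k)$ has three independent parts: $B\sim B_F$, a uniform $\omega\in\mathcal P_\ell^{\,c}$, and a uniform $\beta\in\mathcal P_\ell^{\,b}$. The user has $n$ antennas and observes $Y+Z$, where
\begin{align}\label{eq:mimo}
Y=aX_{(k,\omega)}+\Theta+B^{\langle w\rangle}X[\beta],\qquad \Theta=C\,X[\omega].
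\end{align}
In the \emph{layered MISO BC}, the state also includes independent uniform $\beta'\in\mathcal P_\ell^{\,n\times w'}$ and $\gamma,\gamma'\in[0,1]^n$. The user has one antenna and observes
\begin{align}\label{eq:miso}
\gamma^\top Y+\gamma'^\top\Theta'+Z,\qquad \Theta'_i=\sum_{j\in[w']}X[\beta'_{ij}].
\end{align}
\end{definition}
Each user thus owns a bank of antennas, one for each value of $\omega$, and hears the one that matches its state. The signal on that antenna can be adapted to $\Theta$ although the Tx has no CSIT. All of the interference comes from randomly chosen antennas of earlier layers.

\section{Results}
\subsection{MIMO and MISO Broadcast}
\begin{theorem}[Entanglement achieves almost the NS-assisted DoF]\label{thm:mimo}
For every $\eps\in(0,1)$ there is a layered MIMO BC for which
\begin{align}
d_\Sigma\le\eps K,\qquad (1-\eps)K\le d_\Sigma^{\EA}\le d_\Sigma^{\NS}\le(1+\eps)K .
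\end{align}
\end{theorem}

\begin{theorem}[Unbounded gain with single-antenna receivers]\label{thm:miso}
For every $\eps\in(0,1)$ there is a layered MISO BC for which
\begin{align}
d_\Sigma\le\frac{\eps K}{n},\qquad d_\Sigma^{\EA}\ge\frac{(1-\eps)K}{2n+2}.
\end{align}
In particular, $d_\Sigma^{\EA}\ge\frac{1-\eps}{4\eps}\,d_\Sigma$.
\end{theorem}
The bounds for assisted coding are proved in Appendix \ref{app:assisted}, and those for classical coding in Appendix \ref{app:classical}. We note three features.
\begin{enumerate}
\item The schemes use only maximally entangled pairs between the Tx and individual receivers. The upper bound on $d_\Sigma^{\NS}$ allows any box shared by all parties.
\item In Theorem \ref{thm:mimo}, the channel matrices are integer-valued and take finitely many values. Aligned Images bounds need bounded densities, so they do not apply to this network.
\item Classical schemes are not assumed to be linear. The converses cover every form of interference alignment and dirty paper coding.
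\end{enumerate}
The next two subsections give the quantum and the classical analysis of \eqref{eq:gadget}.

\subsection{The Cost of Unknown Interference with Entanglement}
Let $Q=n^m$ and let $\zeta$ be a primitive $Q$th root of unity. Write $e\in\{0,\ldots,Q-1\}$ in base $n$ as $e=\sum_{j<m}e_jn^j$, and define
\[
\langle y,e\rangle=\sum_{j<m}n^j\,y_{e_j},\qquad y\in\ZZ^n .
\]
This is linear in $y$, and $\langle a,e\rangle=e$. Hence, for any message symbol $\mu\in\{0,\ldots,Q-1\}$ and any $\Theta\in\ZZ^n$, the vectors
\begin{align}\label{eq:basis}
|\psi_x\rangle=Q^{-1/2}\sum_e\zeta^{\mu e+\langle ax+\Theta,\,e\rangle}|e\rangle,\qquad x\in\{0,\ldots,Q-1\},
\end{align}
form an orthonormal basis. The Tx and the receiver share $Q^{-1/2}\sum_e|e\rangle|e\rangle$. The Tx measures its half in the complex conjugate of the basis \eqref{eq:basis} and sends the outcome $X$. Whatever $\mu$ and $\Theta$ are, $X$ is uniform, and the receiver's half is left in the state $|\psi_X\rangle$.

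\begin{lemma}\label{lem:scheme}
Let $H(F)\le\eps\kappa$. Suppose that in each channel use $X$ is generated as above, and the receiver obtains $B\sim B_F$ and
\[
\widehat Y=aX+\Theta+D+\widetilde Z,\qquad D,\widetilde Z\in\ZZ^n,
\]
where $D_i=D_{i'}$ whenever rows $i$ and $i'$ of $B$ are equal. Suppose that $(B,\Theta,X,D,\widetilde Z)$ is i.i.d.\ across channel uses, with a law that does not depend on the messages. Then every rate below $(1-\eps)\log Q-H(\widetilde Z)$ is achievable.
\end{lemma}
\begin{proof}
Group the $n$ coordinates into classes of equal rows of $B$. The receiver multiplies $|e\rangle$ by $\zeta^{-\langle\widehat Y,e\rangle}$ and then measures the class of every digit $e_j$. The outcome is a set $\mathcal S$ of values of $e$, and it has probability $|\mathcal S|/Q$. Since $\langle D,e\rangle$ is constant on $\mathcal S$, the remaining state is, up to a global phase,
\[
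|\mathcal S|^{-1/2}\sum_{e\in\mathcal S}\zeta^{\mu e-\langle\widetilde Z,e\rangle}|e\rangle .
\]
This defines a memoryless classical-quantum channel with input $\mu$. Given $(B,\mathcal S,\widetilde Z)$, the state is pure, and its average over a uniform $\mu$ is maximally mixed on $\mathcal S$. The Holevo information would thus be $\E\log|\mathcal S|$ if $\widetilde Z$ were known. Withholding the classical variable $\widetilde Z$ costs at most $H(\widetilde Z)$.

Let $\widehat H$ be the entropy of the empirical distribution of the rows of $B$. Then $\E\log|\mathcal S|=m(\kappa-\E\widehat H)$, and $\E\widehat H\le H(F)\le\eps\kappa$ by concavity. Every rate below the Holevo information is achievable \cite{Holevo,SW}.
\end{proof}

\subsection{The Cost of Unknown Interference with Classical Coding}
For a function $f$ on subsets of $[5]$, put $I_f(i;j|S)=f(S\cup i)+f(S\cup j)-f(S)-f(S\cup\{i,j\})$. The entropy function $f$ of any five discrete random variables satisfies the MMRV inequality \cite{MMRV},
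\begin{align}\label{eq:mmrv}
I_f(1;2)\le I_f(1;2|3)+I_f(1;2|4)+I_f(3;4)+I_f(1;2|5)+I_f(1;5|2)+I_f(2;5|1).
\end{align}
By averaging, it also holds conditionally on any classical variable. Complementing each conditioning set gives the dual expression
\begin{align}
\mathcal D(f)={}&I_f(1;2|45)+I_f(1;2|35)+I_f(3;4|125)\notag\\
&+I_f(1;2|34)+I_f(1;5|34)+I_f(2;5|34)-I_f(1;2|345).
\end{align}

\begin{definition}[Rank function]
Let $\Delta$ be a real function on lists of at most $p$ vectors from $\{-p,\ldots,p\}^n$, with $\Delta(\emptyset)=0$. Write $\Delta(L|L')=\Delta(L,L')-\Delta(L')$. We call $\Delta$ a $p$-rank function if the following hold up to an additive error $1/p$, whenever the lists involved are in its domain.
\begin{enumerate}[label=(R\arabic*)]
\item $0\le\Delta(L|L',L'')\le\Delta(L|L')\le n$.
\item $\mathcal D(f)\ge0$ for $f(S)=\Delta\big((L_i)_{i\in S}\,|\,L_0\big)$.
\item $\Delta(u_1+\cdots+u_r\,|\,w\mbox{ copies of each of }u_1,\ldots,u_r)\le r/w$ for $r\ge0$ and $w\ge1$.
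\end{enumerate}
\end{definition}

The entropy that nearly independent interferers add to a classical signal is such a function. We write $x\lesssim y$ for $x\le y+O(\delta)+o(1)$, where $o(1)$ vanishes as $Q\to\infty$ uniformly over the distributions involved. We write $x\approx y$ if both $x\lesssim y$ and $y\lesssim x$.

\begin{lemma}\label{lem:rank}
Let $\Psi\in\ZZ^n$ and $U$ have finite range, and let $J_1,\ldots,J_p$ be random integers with $|J_i|\le c_0Q$. Suppose that the joint law is invariant under permutations of the $J_i$, and that $I_Q(J_i;\Psi,U,(J_j)_{j\ne i})\le\delta$. Then
\begin{align}\label{eq:Delta}
\Delta(v_1,\ldots,v_r)=H_Q\Big(\Psi+\sum_{i\le r}v_iJ_i\,\Big|\,U\Big)-H_Q(\Psi|U)
\end{align}
satisfies (R1)--(R3) with error $O(\delta)+o(1)$, where the constants depend only on $p,n,c_0$. Moreover, $\sigma_w=H_Q(J_1+\cdots+J_w)$ satisfies
\begin{align}\label{eq:sigma}
\sigma_{w+1}-\sigma_w\lesssim1/w,\qquad w<p.
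\end{align}
The same holds if all quantities are conditioned on a background variable, which may include a label for each $J_i$ that is permuted along with it.
\end{lemma}
\begin{proof}
Fix $v_1,\ldots,v_r$ and put $\Omega=\Psi+\sum_iv_iJ_i$. For $S\subseteq[r]$, near-independence gives
\[
H_Q(\Omega|U,J_{S^c})\approx H_Q(\Psi|U)+\Delta(v_S).
\]
So $\Delta$ is monotone up to the stated error. By the chain rule,
\[
g(S^c):=H_Q(J_{S^c}|U,\Omega)\approx|S^c|\,H_Q(J_1)+\Delta(v_S)-\Delta(v_{[r]}).
\]
Additive and constant terms cancel in $I_f$. Hence each conditional mutual information of $\Delta$ approximately equals that of $g$ with the complementary conditioning set. Since $g$ is a conditional entropy function, this proves submodularity, and \eqref{eq:mmrv} proves (R2). The last bound in (R1) holds because an integer vector of norm $O(Q)$ has $H_Q\le n+o(1)$.

The same argument applied to scalar sums shows that $\sigma_{j+1}-\sigma_j$ is approximately nonincreasing in $j$. Since $\sigma_0=0$ and $\sigma_w\lesssim1$, we get \eqref{eq:sigma}.

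For (R3), let $T_1,\ldots,T_r$ be sums of disjoint groups of $w$ of the variables $J_i$, and let $J$ be one more of them. Put $\Omega=\Psi+\sum_iu_i(T_i+J)$. The left side of (R3) is at most $I_Q(J;\Omega|U)$, and
\[
I_Q(J;\Omega|U)\lesssim I_Q\big(J;(T_i+J)_i\,|\,U,\Psi\big)\le\sum_iH_Q(T_i+J)-H_Q\big((T_i)_i\,|\,U,\Psi,J\big)\approx r(\sigma_{w+1}-\sigma_w).
\]
Now apply \eqref{eq:sigma}.
\end{proof}

\begin{theorem}[Amplification]\label{thm:amplify}
For every $\eps\in(0,1)$ there are an integer $\kappa$ and a pattern $F$, with $H(F)\le\eps\kappa$, that have the following property for $n=2^\kappa$. For every $\eta>0$ there are $w$ and $p$ such that every $p$-rank function satisfies
\begin{align}\label{eq:amplify}
(1-\eps)\Delta(a)\le\E\,\Delta\big(B_F^{\langle w\rangle}\big)+\eta .
\end{align}
\end{theorem}
The proof is in Appendix \ref{app:amplify}. Property (R2) is the only place where a non-Shannon inequality enters, and it is what separates classical from entanglement-assisted coding.

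\section{Extension: Communication with Side-information}
Consider a point to point Gaussian channel with one transmit antenna and $n$ receive antennas,
\begin{align}\label{eq:fdp}
Y^{(\tau)}={\bf G}^{(\tau)}\big(aX^{(\tau)}+\Theta^{(\tau)}\big)+Z^{(\tau)} .
\end{align}
The dirt $\Theta^{(\tau)}\sim\mathcal N(0,PI_n)$ is i.i.d., and is known non-causally to the Tx only. The fading matrix ${\bf G}^{(\tau)}$ is the orthogonal projection onto the orthogonal complement of the columns of $B^{(\tau)}$. The matrices $B^{(\tau)}\sim B_F$ are i.i.d.\ and known to the receiver only. Let $d$, $d^{\EA}$ and $d^{\NS}$ be the three DoF values.

\begin{theorem}[Fading dirty paper]\label{thm:fdp}
For $\eps\in(0,1)$, let $\kappa$ and $F$ be as in Theorem \ref{thm:amplify}. Then the channel \eqref{eq:fdp} has
\begin{align}
d\le\eps,\qquad 1-\eps\le d^{\EA}\le d^{\NS}\le1 .
\end{align}
The EA scheme needs only causal knowledge of the dirt.
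\end{theorem}
\begin{proof}
\emph{Assisted coding.} Let $Q$ be the largest power of $n$ with $Q^2\le P$. Use \eqref{eq:basis} with $\lfloor\Theta\rfloor$ in place of $\Theta$. For each $i$, let $i'$ be the first row of $B$ that equals row $i$. The difference of the unit vectors $i$ and $i'$ is fixed by ${\bf G}$, so
\[
Y_i-Y_{i'}=(aX+\Theta)_i-(aX+\Theta)_{i'}+Z_i-Z_{i'} .
\]
Rounding these differences gives the vector $\widehat Y$ of Lemma \ref{lem:scheme}, with $D_i=-(aX+\lfloor\Theta\rfloor)_{i'}$. The error $\widetilde Z$ has bounded second moment, so $H(\widetilde Z)=O(1)$ and $d^{\EA}\ge1-\eps$.

Any NS-assisted point to point code with $M$ messages and error probability $P_e$ satisfies
\begin{align}\label{eq:nsfano}
(1-P_e)\log M\le I(\mbox{channel input};\mbox{channel output})+1 .
\end{align}
This follows by data processing, since the decoder succeeds with probability $1/M$ if the output is replaced by an independent copy \cite{Matthews}. Revealing the dirt to the receiver turns it into shared randomness that can be subtracted. Then \eqref{eq:nsfano} gives $d^{\NS}\le1$.

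\emph{Classical coding.} Let $Q=\lceil\sqrt P\rceil$, $\overline X=\lfloor X\rfloor\bmod Q$ and $\overline\Theta=\lfloor\Theta\rfloor\bmod Q$. Put $\Psi=a\overline X+\overline\Theta$ and $\overline Y={\bf G}\Psi$. The quotients $\lfloor X/Q\rfloor$ and $\lfloor\Theta/Q\rfloor$ have bounded average second moments, so their entropy over the block is $O(N)$. Given these quotients, $\overline Y$ and $B$, the output is known up to a bounded term plus noise. Replacing $Y$ by $\overline Y$ therefore loses at most $O(N)$ bits of mutual information with the message. Also, $H_Q(\overline\Theta)=n-o(1)$.

The Gel'fand--Pinsker converse \cite{GP} now bounds the rate, divided by $\log Q$, by $o(1)$ plus the time average of
\begin{align}\label{eq:gp}
I_Q(U;\overline Y|B)-I_Q(U;\overline\Theta).
\end{align}
Here $U$ consists of the message, the past values of $(\overline Y,B)$ and the future values of $\overline\Theta$. The current $B$ is independent of $(U,\overline X,\overline\Theta)$.

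Fix $\eta>0$ and take $w,p$ from Theorem \ref{thm:amplify}. Let $J_1,\ldots,J_p$ be i.i.d.\ uniform on $\{0,\ldots,Q-1\}$ and independent of everything else. By Lemma \ref{lem:rank} with $\delta=0$, the function \eqref{eq:Delta} is a $p$-rank function for large $Q$. It has $\Delta(a)\le H_Q(J_1)=1$.

Fix a value of $B$, of rank $\rho$. Then $\overline Y$ takes $O(Q^{n-\rho})$ values. Given $\overline Y$, the vector $\Psi+B^{\langle w\rangle}J$ lies in a known affine space of dimension $\rho$, so it takes $O(Q^\rho)$ values. Averaging over $B$ and using \eqref{eq:amplify},
\begin{align*}
I_Q(U;\overline Y|B)&\le n-H_Q(\Psi|U)-\E\Delta(B^{\langle w\rangle})+o(1)\\
&\le n-H_Q\big(\overline\Theta+a(\overline X+J_1)\,|\,U\big)+\eps+\eta+o(1)\\
&\le n-H_Q(\overline\Theta|U)+\eps+\eta+o(1).
\end{align*}
The last step conditions on $\overline X+J_1$, which carries at most one bit of information about $(U,\overline\Theta,\overline X)$. Thus \eqref{eq:gp} is at most $\eps+\eta+o(1)$. Since $\eta$ is arbitrary, $d\le\eps$.
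\end{proof}

\section{Conclusion}
Unbounded multiplicative DoF gains in wireless broadcast do not require post-quantum correlations. In the MIMO networks constructed here, maximally entangled pairs achieve almost all of the DoF that the no-signaling principle allows, while classical codes achieve almost none of it. Our construction is far from economical in users and antennas. The gain in a $K$-user BC is at most a factor of $K$ \cite[Thm.~7]{YJ}, and we do not know whether entanglement can give a DoF gain of that order in a Gaussian BC without CSIT. It would also be useful to find small networks, and fading laws closer to physical propagation, in which the gain is substantial.

\appendix
\section{Proof of Theorem \ref{thm:amplify}}\label{app:amplify}
\subsection{A distribution that violates the dual inequality}
We use a version of Kaced's example \cite{Kaced,Csirmaz} with simple weights. Let $(A_1,A_2,A_5)\in\{0,1\}^3$ equal each of $(0,1,0)$ and $(1,0,0)$ with probability $2/10$, and each other value with probability $1/10$. Let $A_3$ and $A_4$ be the indicators of these two special values, respectively. For $h(S)=H(A_S)$, direct computation gives
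\begin{gather*}
I_h(1;2|45)=I_h(1;2|35)=I_h(1;2|34)=1-\tfrac35\log3,\\
I_h(3;4|125)=I_h(1;5|34)=I_h(2;5|34)=0,\qquad I_h(1;2|345)=\tfrac15 .
\end{gather*}
So $\mathcal D(h)=(14-9\log3)/5$, which is negative because $2^{14}<3^9$.

Write $\mathcal D(f)=\sum_{S\ne\emptyset}(c_S^+-c_S^-)f(S)$ with $c_S^\pm\ge0$, and put $\alpha^\pm=\sum_Sc_S^\pm h(S)$. Then $\alpha^+<\alpha^-$. Fix $\xi,\theta\in(0,1)$ with $\alpha^+<\theta(1-\xi)\alpha^-$.

\subsection{One amplification step}
Call $\Delta$ \emph{closed} if it is defined on all lists from $\ZZ^n$, has $\Delta(\emptyset)=0$, satisfies (R1) and (R2) exactly, and satisfies $\Delta(L,u)=\Delta(L)$ whenever $u$ is an integer combination of vectors in $L$. If $\Delta$ is closed, so is $\Delta(\cdot|L_0)$ for each fixed $L_0$. For a closed $\Delta$ and a pattern $G$, define
\[
\phi_s(G)=\frac1s\,\E\,\Delta(B_{G^{\otimes s}}).
\]
This depends only on the law of $G$. On jointly distributed patterns, $\phi_s$ is monotone and submodular, satisfies (R2), and is unchanged by adjoining integer combinations of entries. Submodularity makes $s\phi_s(G)$ concave in $s$, so $\phi_s(G)$ is nonincreasing in $s$. Also, $\phi_s(G^{\otimes t})=t\phi_{ts}(G)$.

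\begin{lemma}\label{lem:step}
For every pattern $G$ there are an integer $t$, finitely many patterns $G_j$ and weights $\lambda_j\ge0$ such that
\[
\sum_j\lambda_jH(G_j)\le\theta H(G),\qquad\mbox{and}\qquad\phi_{ts}(G)\le\sum_j\lambda_j\phi_s(G_j)
\]
for all $n$, all $s$ and all closed $\Delta$.
\end{lemma}
\begin{proof}
If $H(G)=0$, take $t=1$ and $G$ itself with weight $1$. Otherwise, take $M$ i.i.d.\ copies of $(A_1,\ldots,A_5)$, with $M\to\infty$. For $\emptyset\ne S\subseteq[5]$ and $i\in S$, put
\[
t_{S,i}=\Big\lfloor(1-\xi)M\,\frac{H(A_i|A_{S\cap[i-1]})}{H(G)}\Big\rfloor,\qquad t_S=\sum_{i\in S}t_{S,i}=(1-\xi)M\frac{h(S)}{H(G)}-O(1).
\]
We use two standard facts, each with vanishing error in total variation. First, from i.i.d.\ copies of a variable $A$ one can deterministically extract, at any rate below $H(A|A')$, uniform bits that are independent of the copies of $A'$ \cite[Ch.~17]{CK}. Second, i.i.d.\ copies of $G$ can be generated from uniform bits at any rate above $H(G)$ bits per copy \cite{HV}.

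Together they give a function $G'_{S,i}$ of $A_i^{[M]}$, with values in the support of $G^{\otimes t_{S,i}}$, that is asymptotically distributed as $G^{\otimes t_{S,i}}$ and independent of $A^{[M]}_{S\cap[i-1]}$. By the triangle inequality, $G'_S=(G'_{S,i})_{i\in S}$ is within $o(1)$ of $G^{\otimes t_S}$ in total variation.

Couple these two patterns so that they differ with probability $o(1)$, and let $E_S=G^{\otimes t_S}-G'_S$ entrywise. The pattern $E_S$ takes $2^{O(M)}$ values and is zero with probability $1-o(1)$. Hence $H(E_S)=o(M)$.

Let $\widetilde G_i$ be the concatenation of $G'_{S,i}$ over all $S\ni i$, and let $\widetilde G_S=(\widetilde G_i)_{i\in S}$. Then $\widetilde G_S$ contains $G'_S$. It is a function of $A_S^{[M]}$, so $H(\widetilde G_S)\le Mh(S)$. With $t=\max_St_S$,
\begin{align*}
\Big(\sum_Sc_S^-t_S\Big)\phi_{ts}(G)\le\sum_Sc_S^-\phi_s(G^{\otimes t_S})
&\le\sum_Sc_S^-\phi_s(\widetilde G_S)+\sum_Sc_S^-\phi_s(E_S)\\
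&\le\sum_Sc_S^+\phi_s(\widetilde G_S)+\sum_Sc_S^-\phi_s(E_S).
\end{align*}
The three steps use monotonicity of $\phi_s$ in $s$, the identity $G^{\otimes t_S}=G'_S+E_S$, and (R2) for $\widetilde G_1,\ldots,\widetilde G_5$. Divide by $\sum_Sc_S^-t_S$ to obtain the weights. The weighted entropy of the patterns on the right is at most
\[
\frac{M\alpha^++o(M)}{(1-\xi)M\alpha^-/H(G)-O(1)},
\]
which is below $\theta H(G)$ for large $M$.
\end{proof}

\subsection{The inequality for closed functions}
Let $\bit$ be the pattern consisting of one fair bit. Apply Lemma \ref{lem:step} to $\bit$, then to each pattern that it produces, and so on. In each round we may use the largest of the integers $t$, since $\phi_s$ is nonincreasing in $s$. Each round multiplies the weighted entropy by at most $\theta$. After finitely many rounds we obtain $m$, $G_j$ and $\lambda_j$, not depending on $n$ or $\Delta$, with
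\begin{align}\label{eq:iterated}
\phi_m(\bit)\le\sum_j\lambda_j\phi_1(G_j),\qquad\sum_j\lambda_jH(G_j)\le\eps^2/16 .
\end{align}

Next we compare the fixed vector $a$ with random bits. Let $v$ be uniform on the box $\{0,\ldots,n^2-1\}^n$. By binary expansion, $v$ is an integer combination of the columns of $B_{\bit^{\otimes2\kappa}}$. The vector $v+a$ stays in the box with probability at least $1-\sum_{i<n}i/n^2\ge1/2$. Average the inequality $\Delta(a)\le\Delta(v)+\Delta(v+a)$ over this event. Since $v\mapsto v+a$ is injective, we get $\Delta(a)\le4\E\Delta(v)$. For $2\kappa\ge m$, therefore,
\begin{align}\label{eq:tie}
\Delta(a)\le8\kappa\,\phi_{2\kappa}(\bit)\le8\kappa\sum_j\lambda_j\,\E\Delta(B_{G_j}).
\end{align}

Let $F$ be the concatenation of $s_j=\lceil8\kappa\lambda_j/\eps\rceil$ copies of each $G_j$, all independent. Then $H(F)\le\eps\kappa/2+\sum_jH(G_j)$. Fix $\kappa\ge m/2$ large enough that $H(F)\le\eps\kappa$.

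Let $B\sim B_F$, and let $B'_j\sim B_{G_j}$ be independent of $B$. Apply \eqref{eq:tie} to the closed function $\Delta(\cdot|B)$ for each value of $B$, and average. This gives
\[
\E\Delta(a|B)\le\eps\sum_js_j\,\E\Delta(B'_j|B)\le\eps\,\E\Delta(B).
\]
For the second inequality, expand $\Delta(B)$ by the chain rule over the independent blocks of $B$. A block of type $j$ contributes $\E\Delta(B'_j|\mbox{earlier blocks})$, which is at least $\E\Delta(B'_j|B)$. Since $\Delta(a)\le\Delta(B)+\Delta(a|B)$, every closed $\Delta$ satisfies
\begin{align}\label{eq:exact}
(1-\eps)\Delta(a)\le\frac{\Delta(a)}{1+\eps}\le\E\Delta(B_F).
\end{align}

\subsection{From closed functions to $p$-rank functions}
Suppose that the theorem fails for this $F$ and some $\eta>0$. Then for each $w$ there is a $p_w$-rank function $\Delta_w$ that violates \eqref{eq:amplify}, with $p_w\to\infty$. There are countably many lists and the values are bounded, so a subsequence converges pointwise. The limit $\Delta_\infty$ satisfies (R1)--(R3) exactly. By monotonicity, for every fixed $w$,
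\begin{align}\label{eq:violate}
(1-\eps)\Delta_\infty(a)\ge\E\Delta_\infty\big(B_F^{\langle w\rangle}\big)+\eta .
\end{align}
The monotone limit $\Delta^*(L)=\lim_w\Delta_\infty(L^{\langle w\rangle})$ inherits (R1) and (R2). Suppose that $u$ is a sum of $r$ vectors from $\pm L$. Then (R1) and (R3) give, for $w\ge w_0$,
\[
\Delta_\infty\big((L,u)^{\langle w_0\rangle}\big)\le\Delta_\infty\big(L^{\langle(r+1)w\rangle}\big)+2w_0r/w .
\]
Letting $w\to\infty$ and then $w_0\to\infty$ shows that $\Delta^*(L,u)=\Delta^*(L)$. So $\Delta^*$ is closed. Since $\Delta^*(a)\ge\Delta_\infty(a)$, inequality \eqref{eq:violate} contradicts \eqref{eq:exact}.\hfill\qed

\section{Proof of Theorems \ref{thm:mimo} and \ref{thm:miso}: Assisted coding}\label{app:assisted}
We prove both theorems with $7\eps$ in place of $\eps$ in the classical bounds, which suffices. Take $\kappa$ and $F$ from Theorem \ref{thm:amplify}. Put $\eta=\eps/n$, and take $w$ and $p$ from the same theorem. Then set
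\begin{align}\label{eq:params}
\nu=\lceil1/\eta\rceil,\qquad\Lambda=\lceil2(\nu+1)/\eta\rceil,\qquad w'=\lceil(b+\nu+2)/\eta\rceil .
\end{align}
The number $K_0\ge n/\eps$ is fixed at the end of Appendix \ref{app:classical}.

\subsection{Proof of EA achievability}
In each channel use, the Tx shares with user $(\ell,k)$ one maximally entangled pair for each of that user's antennas. It processes the layers in increasing order. For antenna $(k,\omega)$ it computes $\Theta=C\,X[\omega]$ from the earlier layers, and obtains $X_{(k,\omega)}$ from \eqref{eq:basis} using the user's message symbol. The resulting symbols are i.i.d.\ uniform over antennas and time, whatever the messages are. The receiver keeps the pair indexed by its actual $\omega$.

In the MIMO BC, let $Q$ be the largest power of $n$ with $|\mathcal A|Q^2\le P$. Rounding the output gives the vector $\widehat Y$ of Lemma \ref{lem:scheme}, with $D=B^{\langle w\rangle}X[\beta]$ and $H(\widetilde Z)=O(1)$. Every user achieves $1-\eps$ DoF.

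In the MISO BC, let $Q$ be the largest power of $n$ with $|\mathcal A|Q^{4n+4}\le P$, and multiply every symbol by $Q^{2n+1}$ before sending it. The unscaled vector $(Y,\Theta')\in\ZZ^{2n}$ has entries of size $O(Q)$. The receiver estimates it by nearest-point decoding. An error requires a nonzero $u\in\ZZ^{2n}$ of norm $O(Q)$ with
\[
Q^{2n+1}\,|(\gamma,\gamma')^\top u|\le2|Z| .
\]
For each $u$ this has probability $O(Q^{-2n-1})$, so the error probability is $O(1/Q)$. Lemma \ref{lem:scheme} applies to the estimate of $Y$, with $H(\widetilde Z)=O(1)$. Every user achieves $(1-\eps)/(2n+2)$ DoF.

\subsection{Proof of NS converse}
By the same-marginals property \cite[Thm.~2]{YJ}, the error probability of each user under an NS-assisted code depends only on that user's marginal channel. In the MIMO BC we may therefore give all users of a layer the same state. The stacked channel matrix then has rank at most $K+\Lambda n$. Let the receivers cooperate and apply \eqref{eq:nsfano}. This gives $d_\Sigma^{\NS}\le K+\Lambda n\le(1+\eps)K$.\hfill\qed

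\section{Proof of Theorems \ref{thm:mimo} and \ref{thm:miso}: Classical coding}\label{app:classical}
The Tx may correlate its antennas arbitrarily. We first introduce a genie, of size independent of $K_0$, that makes randomly chosen antennas nearly independent. We then show that a user gains rate only by increasing the entropy of the interference seen by later layers. These increases telescope.

Fix a small $\delta>0$. Constants in $O(\delta)$ depend on the parameters chosen in Appendix \ref{app:assisted}, but not on $K_0$.

\subsection{Reduction to one channel use}
Let $Q=\lceil\sqrt P\rceil$, and replace each input $X$ by $\lfloor X\rfloor\bmod Q$. Replace each output by $\overline Y$, computed from the new inputs. In the MIMO BC, $\overline Y=Y$ as in \eqref{eq:mimo}. In the MISO BC, $\overline Y=\lfloor\gamma^\top Y+\gamma'^\top\Theta'\rfloor$. As in the proof of Theorem \ref{thm:fdp}, this loses at most $O(N)$ bits of mutual information per user, uniformly in $P$.

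A \emph{probe} at time $\tau$ has a uniform index $\alpha\in\mathcal A_1\times\cdots\times\mathcal A_\Lambda$, and its value is $(X^{(\tau)}_{\alpha_j})_{j\in[\Lambda]}$. Its \emph{level-$\ell$ sum} is the sum of the first $\ell-1$ entries of its value. Give each user, at each time, $p_1=c+b+nw'+p+1$ probes with independent indices. For a user in layer $\ell$, the first $c$, the next $b$ and the next $nw'$ indices, truncated to $\mathcal P_\ell$, serve as $\omega$, $\beta$ and $\beta'$. The other $p+1$ probes are \emph{spare}.

Let $\Gamma$ contain all fading states and the indices of all probes, including those introduced below. It is independent of the messages and the inputs. For a user $u$, let $A_u$ consist of $W_u$, the values of all its probes, and its selected inputs $X_{(k,\omega)}$, over all $N$ times. Let $U_{u,\tau}$ consist of $W_u$ and the part of $A_u$ from times before $\tau$. For large $P$, no achievable rate exceeds $(n+1)\log Q$. So we may assume $H_Q(A_u|\Gamma)\le c_1N$, where $c_1=n+3+p_1\Lambda$.

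Build a collection $T$ of further probe values greedily. As long as there is a time $\tau$ at which a new probe $O_\tau$ satisfies
\[
\sum_uI_Q(A_u;O_\tau|T,\Gamma)>\delta^2K,
\]
add such a probe to $T$. Since $\sum_uI_Q(A_u;T|\Gamma)\le c_1NK$, at most $c_1N/\delta^2$ probes are added. The messages are independent, so
\[
\sum_uI_Q(W_u;T|\Gamma)\le H_Q(T|\Gamma)\le c_1\Lambda N/\delta^2 .
\]
The past outputs of user $u$ are functions of $(U_{u,\tau},\Gamma)$. By Fano's inequality and the chain rule, the sum-rate divided by $\log Q$ is at most
\begin{align}\label{eq:single}
\frac{c_1\Lambda}{\delta^2}+\frac1N\sum_\tau\sum_uI_Q\big(U_{u,\tau};\overline Y_u^{(\tau)}\,|\,T,\Gamma\big),
\end{align}
up to terms that vanish as $N\to\infty$ and then $P\to\infty$.

From now on, fix $\tau$ and condition every entropy on the background $(T,\Gamma)$. Call a user \emph{good} if $I_Q(A_u;O_\tau)\le\delta$. By the stopping rule, all but a fraction $\delta$ of the users are good.

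Fix a good user $u=(\ell,k)$. Write $U_0=U_{u,\tau}$, and write $X_0=X_{(k,\omega)}$ for its selected input. Its current indices are independent of $U_0$, $T$ and the inputs. Exchanging one of its current probes with $O_\tau$ therefore gives two facts.
\begin{enumerate}[label=(F\arabic*)]
\item Each current probe has $I_Q(\mbox{probe};U_0,\mbox{other current probes})\le\delta$.
\item Each current probe outside $\omega$ has $I_Q(\mbox{probe};U_0,X_0,\mbox{other current probes})\le\delta$.
\end{enumerate}

\subsection{The bound for one user}
\begin{lemma}\label{lem:user}
Let $S$ be the level-$\ell$ sum of a spare probe, and put $\iota=H_Q(X_0+S)-H_Q(S)$. If (F1) and (F2) hold, $\delta$ is small and $Q$ is large, then
\begin{align}\label{eq:user}
I_Q(U_0;Y)\lesssim2\iota+\eps H_Q(S)+\eta+(b+1)/w' .
\end{align}
\end{lemma}
\begin{proof}
Let $J_1,\ldots,J_p$ be the level-$\ell$ sums of the other spare probes. Put
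\[
V=X_0+S,\qquad V'=X_0+J_1,\qquad U=(U_0,V),\qquad\Psi=aX_0+\Theta .
\]
We start from
\begin{align}\label{eq:start}
I_Q(U_0;Y)\le I_Q(U_0;V)+H_Q(Y|V)-H_Q(Y|U).
\end{align}

\emph{Upper bound on $H_Q(Y|V)$.} The vector $Y-aV=\Theta-aS+B^{\langle w\rangle}X[\beta]$ is $\Theta$ plus $b+1$ probe sums along vectors of $\mathcal V$. Each of these vectors occurs $w'$ times in $C$. By (F1), Lemma \ref{lem:rank} applies to all $p_1$ probe sums, with its $\Psi$ and $U$ taken to be constant. Submodularity and (R3) with $r=1$ give
\begin{align}\label{eq:upper}
H_Q(Y|V)\le H_Q(Y-aV)\lesssim H_Q(\Theta)+(b+1)/w' .
\end{align}

\emph{Lower bound on $H_Q(Y|U)$.} Define $\Delta$ by \eqref{eq:Delta}. By (F2) and Lemma \ref{lem:rank}, it is a $p$-rank function. It has $\Delta(a)\le H_Q(J_1)=H_Q(S)$. The probes of $\beta$ are exchangeable with those of $J_1,\ldots,J_p$, and $B$ is independent of all of them and of $(\Psi,U)$. Theorem \ref{thm:amplify} therefore gives
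\begin{align}
H_Q(Y|U)&=H_Q(\Psi|U)+\E\Delta(B^{\langle w\rangle})\notag\\
&\ge H_Q(\Theta+aV'|U)-\eps H_Q(S)-\eta\notag\\
&\ge H_Q(\Theta|U_0)-I_Q(\Theta;V,V'|U_0)-\eps H_Q(S)-\eta .\label{eq:lower}
\end{align}

By (F1), $H_Q(\Theta|U_0)\approx H_Q(\Theta)$. By (F2),
\begin{align*}
I_Q(U_0;V)+I_Q(\Theta;V,V'|U_0)&\le I_Q(U_0,\Theta,X_0;V,V')\\
&=H_Q(V,V')-H_Q(S,J_1|U_0,\Theta,X_0)\lesssim2\iota .
\end{align*}
Substituting \eqref{eq:upper} and \eqref{eq:lower} into \eqref{eq:start} proves the lemma.
\end{proof}

\subsection{Proof of classical converse: MIMO BC}
Let $S_\ell$ be the level-$\ell$ sum of a new probe. If $k$ is uniform, then $(k,\omega)$ is uniform on $\mathcal A_\ell$. So the average of $\iota$ over the users of layer $\ell$ is $H_Q(S_{\ell+1})-H_Q(S_\ell)$. Since $S_1=0$ and $0\le S_{\Lambda+1}<\Lambda Q$,
\begin{align}\label{eq:telescope}
\frac1K\sum_u\iota_u\le\frac{1+o(1)}{\Lambda}.
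\end{align}
Every term of \eqref{eq:user} is bounded by a constant, so the users that are not good contribute $O(\delta)$ to the average. Using $H_Q(S)\le1+o(1)$ in \eqref{eq:user}, we obtain from \eqref{eq:single}
\begin{align}\label{eq:finalmimo}
\frac{d_\Sigma}{K}\le\eps+\frac2\Lambda+\eta+\frac{b+1}{w'}+O(\delta)+\frac{c_1}{\delta^2K_0}.
\end{align}

\subsection{Proof of classical converse: MISO BC}
We must now improve the term $\eps$ to $\eps/n$. The interference $\gamma'^\top\Theta'$ fills all signal levels below a certain threshold. Above that threshold, a probe sum has entropy at most about $1/n$.

For $0\le j\le\nu$, let a superscript $j$ mark a quantity computed from the coarser inputs $\lfloor X/Q^{j/\nu}\rfloor$. These inputs are all zero for $j=\nu$. Let $\pi_j$ be the probability, given the background, of the value taken by $\Theta'^{\,j}$. Let $j_*$ be the first minimizer of $j/\nu-\log_Q\pi_j$, and let a superscript $*$ stand for $j_*$.

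The variable $j_*$ depends only on $T$, the probes of $\beta'$, and their indices. Conditioning on it changes any entropy $H_Q$ by $o(1)$. Entropy is at most cross-entropy, and $\pi_\nu=1$, so
\begin{align}\label{eq:chi}
\chi:=\E[j_*/\nu]+H_Q(\Theta'^{*}|j_*)\le\E\min_j\,(j/\nu-\log_Q\pi_j)\le1 .
\end{align}

\noindent\emph{[Aligned images]:} We claim that $\Xi=\lfloor\gamma'^\top\Theta'\rfloor$ satisfies
\begin{align}\label{eq:ais}
H_Q(\Xi)\ge\chi-1/\nu-o(1).
\end{align}
Fix the background except for the current $\gamma'$, and let $(\widetilde\Theta^j)_j$ be an independent copy of $(\Theta'^{\,j})_j$. Put $c_2=1+w'\Lambda$. Let $q_j$ be the probability, over the copy, that $\|\widetilde\Theta^j-\Theta'^{\,j}\|_\infty\le c_2$.

Two vectors with difference $v$ have the same image $\Xi$ with probability at most $\min(1,2/\|v\|_\infty)$ over $\gamma'$. For $v=\widetilde\Theta^0-\Theta'$, let $j$ be the least index below $\nu$ with $\|v\|_\infty\le Q^{j/\nu}$, or $j=\nu$ if there is none. Then the images agree with probability at most $2Q^{-(j-1)/\nu}$, and $\|\widetilde\Theta^j-\Theta'^{\,j}\|_\infty\le c_2$. By Jensen's inequality over $\gamma'$,
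\begin{align*}
H_Q(\Xi)&\ge-\E\log_Q\Big(2Q^{1/\nu}\sum_jQ^{-j/\nu}q_j\Big)\\
&\ge\E\min_j\,(j/\nu-\log_Q\pi_j)-\frac1\nu-\E\log_Q\Big(2\sum_j\frac{q_j}{\pi_j}\Big).
\end{align*}
Since $\E[q_j/\pi_j]\le(2c_2+1)^n$, the last term is $o(1)$. With \eqref{eq:chi}, this proves \eqref{eq:ais}.

\medskip
\noindent\emph{[The low signal levels]:} Given $j_*$, the pair $(Y^*,\Theta'^{*})$ determines $\overline Y$ to within $O(Q^{j_*/\nu})$. So $H_Q(\overline Y|Y^*,j_*)\lesssim\chi$. Given $X_0$ and the probes of $\omega$ and $\beta$, the output $\overline Y$ determines $\Xi$ to within one bit. So (F2) gives $H_Q(\Xi)\lesssim H_Q(\overline Y|U_0,Y^*,j_*)$. By \eqref{eq:ais},
\begin{align}\label{eq:low}
I_Q(U_0;\overline Y)\lesssim I_Q(U_0;Y^*|j_*)+1/\nu .
\end{align}

\noindent\emph{[The high signal levels]:} Add $j_*$ to the background and use the inputs at resolution $j_*$. The matrix $B$ and the current indices outside $\beta'$ are independent of $j_*$, $U_0$, $T$ and the inputs. Facts (F1) and (F2) hold with $\delta+o(1)$. The proof of Lemma \ref{lem:user} needs only the probes outside $\beta'$, so it gives
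\begin{align}\label{eq:high}
I_Q(U_0;Y^*|j_*)\lesssim2\iota^*+\eps H_Q(S^*|j_*)+\eta+(b+1)/w' .
\end{align}
Here $\iota^*=H_Q(X_0^*+S^*|j_*)-H_Q(S^*|j_*)$. Put $\iota^j=H_Q(X_0^j+S^j)-H_Q(S^j)$. By nonnegativity of mutual information and (F2),
\begin{align}\label{eq:iota}
\iota^*\le I_Q(X_0^*;X_0^*+S^*|j_*)\le\sum_jI_Q(X_0^j;X_0^j+S^j|j_*)\lesssim\sum_j\iota^j .
\end{align}
Each $\iota^j$ telescopes as in \eqref{eq:telescope}.

It remains to bound $H_Q(S^*|j_*)$. For each coordinate $i$, (F2) gives
\begin{align*}
H_Q(S^*|j_*)&\lesssim H_Q\big(S^*+\Theta'^{*}_i\,|\,\Theta'^{*}_{<i},j_*\big)\\
&\lesssim H_Q\big(\Theta'^{*}_i\,|\,\Theta'^{*}_{<i},j_*\big)+\sum_jI_Q\big(S^j;S^j+\Theta'^{\,j}_i\,|\,\Theta'^{\,j}_{<i}\big).
\end{align*}
Each $\Theta'^{\,j}_i$ is a sum of $w'$ probe sums. By (F2) and \eqref{eq:sigma}, each term of the last sum is $\lesssim1/w'$. Averaging over the $n$ coordinates and using \eqref{eq:chi},
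\begin{align}\label{eq:small}
H_Q(S^*|j_*)\lesssim1/n+(\nu+1)/w' .
\end{align}
Combining \eqref{eq:low}--\eqref{eq:small} with \eqref{eq:single}, as in the MIMO case, gives
\begin{align}\label{eq:finalmiso}
\frac{d_\Sigma}{K}\le\frac\eps n+\frac{2(\nu+1)}\Lambda+\frac1\nu+\eta+\frac{b+\nu+2}{w'}+O(\delta)+\frac{c_1}{\delta^2K_0}.
\end{align}

Finally, choose $\delta$ small enough for Lemma \ref{lem:user}, and so that the $O(\delta)$ terms in \eqref{eq:finalmimo} and \eqref{eq:finalmiso} are at most $\eta$. Then choose $K_0\ge n/\eps$ so that $c_1/(\delta^2K_0)\le\eta$. By \eqref{eq:params} and $\eta=\eps/n$, the right side of \eqref{eq:finalmimo} is at most $7\eps$, and that of \eqref{eq:finalmiso} is at most $7\eps/n$.\hfill\qed

\end{document}
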